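# Asymptotic Solution of the Leader's Dual Control Problem in Regular Stackelberg Games with Bounded Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader who learns a follower's cost while playing against it faces a dual control problem, whose Bellman equation is posed on a space of posterior distributions. We solve this problem to every order in the number $t$ of completed rounds, uniformly in the horizon $T$ and the discount factor. We assume that the game is smooth, is regularly identifiable at every leader action and has a nondegenerate equilibrium, and that the prior is smooth and vanishes rapidly at the boundary. First, we prove that the Bayes-optimal action is, up to $O(t^{-3/2})$ in every $L^p$, the minimizer of expected cost minus an explicit Fisher information bonus. Without discounting, the bonus has weight $1/t-1/T$. Second, $k$ steps of policy iteration from the passive leader give a cost-to-go within $O(t^{-2^k})$ of the optimum. Finally, we compute the leading excess cost of smooth Fisher bonuses with weights of order $1/t$, and with it the value of active exploration.

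## 1. Introduction

Inverse problems in control ask which objective explains an observed behavior. In inverse game theory, the unknown objectives are the costs of several players [1]. In a Stackelberg game, a follower who plays a quantal response [2] reveals its cost through the distribution of its actions [3].

Chen, Lei, Mu, Hong and Qi [4] studied a leader who is both learner and player. Their leader minimizes estimated cost minus a vanishing multiple of an A-, D- or E-criterion of the Fisher information. They establish consistency and, for quadratic costs, convergence to the equilibrium. The weight is tuned by experiment, and finite-time performance is left open. Their proposal raises a more basic question: does an optimal leader use a Fisher bonus at all, and if so, which one?

This is an instance of Feldbaum's dual control problem [5]. Bar-Shalom and Tse [6] split an approximate cost into deterministic, caution and probing terms, and many later controllers reward information explicitly [7, 8]. These constructions replace the Bellman equation by a surrogate. For the exact Bayesian problem there are qualitative results, convergence theorems and perturbation approximations [9–11]. Closest to our setting, Wang et al. [12] optimize a scalar Fisher surrogate, assuming an unbiased and efficient estimator. Linear-Gaussian instances are studied in [13, 14]. Gradina [15] solves a scalar Gaussian model in which only injected probes are informative.

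Regret theory compares policies through their growth rates. It gives logarithmic laws in identifiable models [16, 17] and square-root bounds against general quantal followers [18, 19]. Such results cannot answer our question: as we show, the passive leader and the optimal leader have the same logarithmic term. To our knowledge, the Bayes-optimal action has not been identified, for a general nonconjugate model, at the order at which probing appears.

In this paper we identify it at that order and at all higher orders. Under Assumptions 1–4 below, our contributions are the following.

1. We show that the optimal leader uses a Fisher bonus, and give its criterion and weight in closed form (Theorem 1). Using this bonus from round $n$ on costs $O(n^{-2})$ in total, whatever the horizon.
2. We show that each step of policy iteration squares the order of the error bound. To any fixed order, the optimal action depends on finitely many statistics (Theorem 2).
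3. We compute the leading excess cost of the method of [4], for smooth criteria and weights of order $1/t$, uniformly in the horizon (Theorem 3).
4. We show that exploration after round $n$ is worth an explicit constant times $1/n$, and that the optimal undiscounted regret is $L\log T+c+o(1)$ (Corollaries 1 and 2).

The proofs build on known ideas. Posterior expansions are classical [20], and Woodroofe [21] derived expansions for adaptive designs by integrating by parts in the posterior. Policy iteration is a form of Newton's method [22]. Our trial value function is a matrix version of the surrogate in [12]; see also [7].

Section 2 formulates the problem. Section 3 describes the optimal leader, and Section 4 evaluates other leaders. Section 5 contains the main proofs, Section 6 treats quadratic examples, and Section 7 concludes.

*Notation.* $\mathbb E_{y|u,\theta}$ is expectation under $p(\cdot|u,\theta)$, and $|v|_H^2=v^\top Hv$. The symbols $\partial_i$, $\partial^\alpha$ and $\nabla$ denote derivatives in $\theta$, and $\nabla_u$ denotes the gradient in $u$. For a multi-index $\beta$, we write $\beta\pm i$ for $\beta$ with its $i$-th entry raised or lowered by one. Constants $c,C>0$ may change from line to line.

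## 2. Problem formulation

### 2.1 Stackelberg games with bounded rationality

The leader chooses $u\in U\subset\mathbb R^d$. The follower's cost $J^F$ depends on an unknown $\theta\in\Theta\subset\mathbb R^m$. Its action $y$ has density

$$p(y|u,\theta)=\frac{\exp\{-\lambda J^F(y,u;\theta)\}}{\int\exp\{-\lambda J^F(y',u;\theta)\}\,dy'}\tag{1}$$

with respect to a fixed measure, where $\lambda>0$ is the rationality coefficient. Let $J^L$ be the leader's cost, and put

$$\ell=\log p,\qquad \mathcal J(u,\theta)=\mathbb E_{y|u,\theta}J^L(u,y),\qquad \mathcal F(u|\theta)=-\mathbb E_{y|u,\theta}\nabla^2\ell .$$

**Assumption 1 (Smoothness).** $U$ is a polytope, and $\Theta$ is compact and convex with nonempty interior. The functions $\mathcal J$ and $\ell$ are $C^\infty$ in $(u,\theta)$ on a neighborhood of $U\times\Theta$. There is a function $M(y)\ge1$ such that, on this neighborhood, $\ell$ and each of its derivatives are bounded by a constant times a power of $M$, and $\int M^k\sup_{u,\theta}p\,dy<\infty$ for every $k$.

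This covers smooth costs on finite follower action sets, and uniformly strongly convex quadratic follower costs with smooth coefficients.

**Assumption 2 (Identifiability).** For each $u\in U$, the map $\theta\mapsto p(\cdot|u,\theta)$ is injective on $\Theta$, and $\mathcal F(u|\theta)$ is positive definite.

Identifiability at every action is also assumed in [4].

**Assumption 3 (Nondegenerate equilibrium).** There is a face $U_0$ of $U$, possibly $U$ itself, such that the following hold for each $\theta\in\Theta$. The minimizer $u^*(\theta)$ of $\mathcal J(\cdot,\theta)$ on $U$ is unique and lies in the relative interior of $U_0$. At this point, the Hessian $H(\theta)$ along $U_0$ is positive definite, and the derivative is positive in every feasible direction not parallel to $U_0$.

Gradients $\nabla_u$ and Hessians $\nabla_u^2$ are taken along $U_0$. The Stackelberg action $u^*$ is smooth by the implicit function theorem. We write

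$$\Delta(u,\theta)=\mathcal J(u,\theta)-\mathcal J(u^*(\theta),\theta).$$

### 2.2 The leader's dual control problem

The parameter is drawn from a prior density $\pi$. Let $\operatorname{dist}(\theta)$ be the distance from $\theta$ to the boundary of $\Theta$.

**Assumption 4 (Prior).** The density $\pi$ is positive and $C^\infty$ in the interior of $\Theta$. Each derivative of $\log\pi$ is bounded by a constant times a negative power of $\operatorname{dist}$, and all negative powers of $\operatorname{dist}$ are $\pi$-integrable.

The usual bump densities on boxes and balls qualify.

Rounds are numbered $0,\dots,T-1$, and $D_t=\{(u_s,y_s)\}_{s<t}$ is the data available in round $t$. We write $\langle\cdot\rangle_t=\mathbb E[\,\cdot\mid D_t]$, usually without the subscript. The posterior mean is $\bar\theta_t$, and $\hat\theta_t$ is a maximum likelihood estimate.

A *rule* $\sigma$ is a sequence of Borel maps $\sigma_t$ from $D_t$ to $U$. For a discount factor $\gamma\in(0,1]$, its cost-to-go is

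$$V_t^\sigma=\mathbb E^\sigma\Big[\sum_{s=t}^{T-1}\gamma^{s-t}\Delta(u_s,\theta)\,\Big|\,D_t\Big].$$

For functions $f_t$ of $D_t$ with $f_T=0$, define

$$Q_t^f(u)=\langle\Delta(u,\cdot)\rangle_t+\gamma\,\mathbb E[f_{t+1}\mid D_t,\ u_t=u].$$

We write $Q^\sigma$ when $f=V^\sigma$. Telescoping gives

$$V_t^\sigma-f_t=\mathbb E^\sigma\Big[\sum_{s=t}^{T-1}\gamma^{s-t}\big(Q_s^f(\sigma_s)-f_s\big)\,\Big|\,D_t\Big].\tag{2}$$

The optimal cost-to-go satisfies Bellman's equation $V_t^\circ=\min_uQ_t^\circ(u)$, where $Q^\circ$ corresponds to $f=V^\circ$. It is Lipschitz in the posterior for total variation, so $Q_t^\circ$ is continuous and has a Borel minimizer $\sigma_t^\circ$. We fix any such *optimal rule*. The *passive rule* $\sigma_t^0$ minimizes $\langle\mathcal J(u,\cdot)\rangle_t$.

Errors are measured under the joint law of $\theta$ and the data. We write

$$Y_t=\mathcal O(t^{-w})\quad\text{if}\quad \|Y_t\|_{L^p}\le C_p\,t^{-w}\ \text{ for every }p<\infty,$$

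where $t\ge1$ and **the constants do not depend on $t$, $T$ or $\gamma$**. An event is *negligible* if its indicator is $\mathcal O(t^{-N})$ for every $N$.

The law depends on the policy that generated $D_t$. An estimate holds *under all policies* if its constants are also independent of that policy.

**Definition 1.** A rule is *accurate* if $\sigma_t-u^*(\theta)=\mathcal O(t^{-1/2})$ under all policies. A policy is *settled* if

$$\sum_{s<t}|u_s-u^*(\theta)|=\mathcal O(t^{1/2}).$$

Estimates *under settled policies* depend on the policy only through the constants in this bound.

Suppose we follow a settled policy up to some round, take one arbitrary action, and then follow an accurate rule. The resulting policy is settled, uniformly in the switching round. We use this whenever we apply (2) under settled policies.

## 3. The optimal active leader

### 3.1 Query strategy based on Fisher information

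Put $G=\partial u^*/\partial\theta$, $F(\theta)=\mathcal F(u^*(\theta)|\theta)$ and $W=G^\top HG$. Define

$$\mathcal H^*(u|\theta)=\tfrac12\operatorname{tr}\big[F^{-1}WF^{-1}\mathcal F(u|\theta)\big],\qquad \rho_t=\sum_{s=t+1}^{T-1}\frac{\gamma^{s-t}}{s^2}.\tag{3}$$

Then $\rho_t\le1/t$. For $\gamma=1$ we have $\rho_t=1/t-1/T+O(t^{-2})$.

The heuristic behind (3) is that an information matrix $I_s\approx sF$ causes a loss of about $\frac12\operatorname{tr}(WI_s^{-1})$ in round $s$. Adding $\mathcal F(u|\theta)$ to $I_s$ lowers this loss by about $s^{-2}\mathcal H^*(u|\theta)$.

**Algorithm 1 (the rule $\sigma^\dagger$).** Play any action in round $0$. For $t=1,\dots,T-1$:

1. Compute the posterior given $D_t$.
2. Play $\sigma_t^\dagger\in\arg\min_{u\in U}\big\langle\mathcal J(u,\cdot)-\rho_t\mathcal H^*(u|\cdot)\big\rangle_t$.
3. Observe $y_t$.

### 3.2 Asymptotic optimality of Algorithm 1

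With all derivatives evaluated at $(u^*(\theta),\theta)$, let $g(\theta)=\nabla_u\mathcal H^*$ and

$$b(\theta)=GF^{-1}\nabla\log\pi+\tfrac12\sum_{i,j}(F^{-1})_{ij}\Big\{GF^{-1}\mathbb E_{y|u^*,\theta}[\partial_i\partial_j\nabla\ell]-H^{-1}\partial_i\partial_j\nabla_u\mathcal J\Big\}.$$

**Theorem 1 (The optimal action).** Under Assumptions 1–4, the rules $\sigma^\circ$, $\sigma^\dagger$ and $\sigma^0$ are accurate, so each generates a settled policy. Under every settled policy:

(i) $\sigma_t^\circ=\sigma_t^\dagger+\mathcal O(t^{-3/2})$ and $V_t^{\sigma^\dagger}-V_t^\circ=\mathcal O(t^{-2})$.

(ii) $\sigma_t^0=u^*(\hat\theta_t)+b(\theta)/t+\mathcal O(t^{-3/2})$, and

$$\sigma_t^\circ=\underbrace{u^*(\hat\theta_t)}_{\text{certainty equivalence}}+\underbrace{b(\theta)/t}_{\text{prior, bias and caution}}+\underbrace{\rho_tH(\theta)^{-1}g(\theta)}_{\text{probing}}+\ \mathcal O(t^{-3/2}).\tag{4}$$

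(iii) Let $v_t$ be a $D_t$-measurable action that lies in $U_0$ outside a negligible event. If $v_t-\sigma_t^\circ=\mathcal O(t^{-a})$ with $a\ge1$, then

$$Q_t^\circ(v_t)-V_t^\circ=\tfrac12|v_t-\sigma_t^\circ|^2_{H(\theta)}+\mathcal O(t^{-2a-1/2}).$$

The weight $\rho_t$ dominates the error in (4) whenever the effective remaining horizon $\min\{T-t,(1-\gamma)^{-1}\}$ is much larger than $\sqrt t$.

**Proof outline.** The cost-to-go can be of order $\log(T/t)$, while probing changes $Q_t^\circ$ only at order $t^{-2}$. The proof in Section 5 reaches this precision in three steps.

*Step 1.* We construct a function that solves Bellman's equation up to $\mathcal O(t^{-2})$ under all policies. This shows that the optimal policy is settled.

*Step 2.* Under settled policies, the relevant quantities have polynomial expansions in the derivatives of the log posterior. Policy evaluation acts on these polynomials through a triangular system.

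*Step 3.* Policy iteration then makes the residual smaller than any prescribed power of $t$, and none of its corrections changes the bonus (3). ∎

### 3.3 Solution to every order

Fix a finite $e^{-t}$-net $U_t$ of $U$. Starting from the passive rule, let $V^k$ and $Q^k$ be the functions associated with $\sigma^k$. Let $\sigma^{k+1}$ be any rule with

$$Q_t^k(\sigma_t^{k+1})\le Q_t^k(u)\qquad\text{for all }u\in U_t\cup\{\sigma_t^k\}.$$

The net only ensures that a Borel choice exists. Exact Borel minimizers also qualify.

**Theorem 2 (All orders).** Under Assumptions 1–4, the following hold under every settled policy.

(i) For each $k\ge0$,

$$\sigma_t^k-\sigma_t^\circ=\mathcal O\big(t^{-(2^k+1)/2}\big),\qquad V_t^k-V_t^\circ=\mathcal O\big(t^{-2^k}\big).$$

(ii) For each $N$, the action $\sigma_t^\circ$ equals, up to $\mathcal O(t^{-N})$, a polynomial in finitely many derivatives of the log posterior density at $\bar\theta_t$. Its coefficients are smooth functions of $\bar\theta_t$. Its degree and number of variables do not depend on $t$, $T$ or $\gamma$.

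The constants depend on $k$ and $N$, so the expansion is asymptotic. We do not claim that it converges.

**Remark 1.** The proofs use only Assumptions 1–4, and not the form (1). They therefore apply to any observation model and cost $\mathcal J$ that satisfy these assumptions. For example, a leader who also values the estimate can report a point $z$ of a large box in each round, at cost $\frac12|z-\theta|_K^2$ with $K\succ0$. This replaces $W$ by $W+K$ in (3).

## 4. The value of active exploration

### 4.1 Excess cost of a Fisher bonus

Let $\mathcal H(u|\theta)$ be a smooth criterion. Examples are the A- and D-criteria of [4], and the E-criterion when the smallest eigenvalue is always simple. Consider the rules

$$\text{(a)}\ \ \arg\min_u\big\langle\mathcal J(u,\cdot)-\tilde\mu_t\mathcal H(u|\cdot)\big\rangle_t,\qquad \text{(b)}\ \ \arg\min_u\ \mathcal J(u,\hat\theta_t)-\tilde\mu_t\mathcal H(u|\hat\theta_t).$$

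We assume that $\tilde\mu_t=\mu_t+\mathcal O(t^{-3/2})$ under all policies, where $\mu_t$ is deterministic and $|\mu_t|\le C/t$.

Rule (b) is Algorithm 2 of [4]. The weight used in its simulations is $1/t$ times a Lipschitz function of $|\hat\theta_t-\hat\theta_{t-1}|$. It has the required form by Lemma 1 below.

**Theorem 3.** Let Assumptions 1–4 hold, let $\sigma$ be rule (a) or (b), and let $D_n$ come from a settled policy, for instance from $\sigma$ itself. Uniformly in $1\le n<T$ and $\gamma$,

$$\mathbb E[V_n^\sigma-V_n^\circ]=\frac12\sum_{t=n}^{T-1}\gamma^{t-n}\int|e_t(\theta)|_{H(\theta)}^2\,\pi(\theta)\,d\theta+O(n^{-3/2}).$$

For rule (a), $e_t=H^{-1}\big(\mu_t\nabla_u\mathcal H(u^*|\theta)-\rho_tg\big)$. For rule (b), $e_t$ is this vector minus $b/t$.

**Proof.** The bonus and its derivatives are $\mathcal O(1/t)$. By Lemma 1 and the stability argument of Lemma 3(i), both rules are accurate and lie in the relative interior of $U_0$ outside a negligible event.

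By the first-order condition, the bonus moves the minimizer by $\mu_tH^{-1}\nabla_u\mathcal H(u^*|\theta)+\mathcal O(t^{-3/2})$. Without the bonus, the minimizer is $\sigma_t^0$ for (a) and $u^*(\hat\theta_t)$ for (b). Theorem 1(ii) gives $\sigma_t-\sigma_t^\circ=e_t+\mathcal O(t^{-3/2})$, and Theorem 1(iii) gives

$$Q_t^\circ(\sigma_t)-V_t^\circ=\tfrac12|e_t|_H^2+\mathcal O(t^{-5/2}).$$

Now apply (2) with $f=V^\circ$. ∎

### 4.2 Comparison with the passive leader

**Corollary 1.** Under Assumptions 1–4, let $\gamma=1$ and $\tau=n/T$, and let $D_n$ come from a settled policy. Then

$$\mathbb E[V_n^0-V_n^\circ]=\frac{1-\tau^2+2\tau\log\tau}{2n}\int g^\top H^{-1}g\ \pi\,d\theta+O(n^{-3/2}).$$

**Proof.** Take rule (a) with $\tilde\mu_t=0$, and use $\sum_{t=n}^{T-1}\rho_t^2=\int_n^T(1/t-1/T)^2dt+O(n^{-2})$. ∎

Suppose that $g$ is not identically zero and $\tau$ stays below one. Then the passive leader loses exactly order $1/n$, while Algorithm 1 loses $O(n^{-2})$.

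**Corollary 2.** Under Assumptions 1–4, let $\gamma=1$ and $L=\frac12\int\operatorname{tr}(WF^{-1})\,\pi\,d\theta$. There is a real number $c_0$ such that the optimal Bayes regret over $T$ rounds is

$$L\log T+c_0+O(T^{-1/2}).$$

Every rule in Theorem 3 has Bayes regret $L\log T+O(1)$.

Thus, when every action identifies the follower, active exploration can improve the constant term of the regret but not its growth. The proof is at the end of Section 5.

## 5. Proofs of the main results

Assumptions 1–4 are in force throughout. By Hölder's and Jensen's inequalities, $\mathcal O$-bounds multiply and are preserved by conditional expectation.

### 5.1 Posterior expansions

Let $\Lambda_t(\vartheta)=\log\pi(\vartheta)+\sum_{s<t}\ell(y_s;u_s,\vartheta)$. For $|\alpha|\ge1$, define

$$\kappa^\alpha(u,\vartheta)=\mathbb E_{y|u,\vartheta}\,\partial^\alpha\ell,\qquad \kappa_*^\alpha(\vartheta)=\kappa^\alpha(u^*(\vartheta),\vartheta),$$

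$$S_t^\alpha=\partial^\alpha\Lambda_t-t\kappa_*^\alpha,\qquad Z_t^\alpha=S_t^\alpha/\sqrt t .$$

These are evaluated at the true $\theta$ unless another argument is shown. The vectors $S^{(1)}$ and $Z^{(1)}$ collect the entries with $|\alpha|=1$. For those entries, $\kappa^\alpha(u,\vartheta)=0$ for every $u$.

Let $\theta'$ be a draw from the posterior, independent of $\theta$ given $D_t$.

**Lemma 1.** Under all policies:

(i) $\hat\theta_t-\theta$, $\bar\theta_t-\theta$ and $\theta'-\theta$ are $\mathcal O(t^{-1/2})$.

(ii) $\partial^\alpha\Lambda_t(\theta)=\sum_{s<t}\kappa^\alpha(u_s,\theta)+\mathcal O(t^{1/2})$.

(iii) The supremum of $|\partial^\alpha\Lambda_t|$ over the convex hull of $\theta,\theta',\bar\theta_t$ is $\mathcal O(t)$.

(iv) $\langle f\,\partial_i\Lambda_t\rangle=-\langle\partial_if\rangle$ for every smooth $f$ on $\Theta$.

Under settled policies, $Z_t^\alpha$ is $\mathcal O(1)$ at each of $\theta,\theta',\bar\theta_t$.

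**Proof.** Given $\theta$, the process

$$N_t(\vartheta)=\sum_{s<t}\{\ell(y_s;u_s,\vartheta)-\mathbb E_{y|u_s,\theta}\,\ell(y;u_s,\vartheta)\}$$

and its $\vartheta$-derivatives are martingales whose increments have bounded moments of all orders. Burkholder's inequality and the Sobolev embedding give $\sup_\Theta|\partial^\alpha N_t|=\mathcal O(t^{1/2})$. With Assumption 4, this proves (ii).

By Assumption 2 and compactness, the Kullback–Leibler divergence between $p(\cdot|u,\theta)$ and $p(\cdot|u,\vartheta)$ is at least $c|\theta-\vartheta|^2$. Hence

$$ct|\hat\theta_t-\theta|^2\le N_t(\hat\theta_t)-N_t(\theta)\le|\hat\theta_t-\theta|\sup_\Theta|\nabla N_t| .$$

This gives (i), since $\bar\theta_t-\hat\theta_t=\langle\theta-\hat\theta_t\rangle$ and $(\theta',D_t)$ has the law of $(\theta,D_t)$.

The function $1/\operatorname{dist}$ is convex, so its supremum over the hull in (iii) is $\mathcal O(1)$. Assumptions 1 and 4 then give (iii).

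For (iv), integrate by parts with a cutoff at distance $\epsilon$ from the boundary. For fixed data, the error from differentiating the cutoff is at most $C\epsilon^{-1}\pi\{\operatorname{dist}<2\epsilon\}$, which tends to zero.

The last claim follows at $\theta$ from (ii), because $\kappa^\alpha$ is Lipschitz in $u$. Parts (i) and (iii) transfer it to the other two points. ∎

**Definition 2.** A *symbol* is a polynomial $P_t(\vartheta,Z)$ in finitely many variables $Z^\alpha$, with coefficients smooth in $\vartheta\in\Theta$. The coefficients may depend on $(t,T,\gamma)$. The variables, the degree and the bounds on each derivative of the coefficients may not.

The class $\mathcal E_w$ consists of the sequences $Y_t$ of functions of $(\theta,D_t)$ with the following property. For every $N$ there is a symbol, independent of the policy, such that

$$Y_t=t^{-w}P_t(\theta,Z_t)+\mathcal O(t^{-N})\quad\text{under settled policies.}$$

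These classes decrease in $w$, and $\mathcal E_w\mathcal E_{w'}\subset\mathcal E_{w+w'}$. They are *closed*: a sequence that is within $\mathcal O(t^{-N})$ of $\mathcal E_w$ for every $N$ belongs to $\mathcal E_w$.

**Lemma 2.** For every symbol $P$ and every $N$ there is a symbol $P'$ such that, under settled policies,

$$\langle P_t(\cdot,Z_t(\cdot))\rangle=P_t'(\vartheta,Z_t(\vartheta))+\mathcal O(t^{-N})$$

for both $\vartheta=\theta$ and $\vartheta=\bar\theta_t$. In particular, $\langle\mathcal E_w\rangle\subset\mathcal E_w$. Moreover,

$$\bar\theta_t-\theta\in t^{-1/2}F^{-1}Z_t^{(1)}+\mathcal E_1.\tag{5}$$

**Proof.** Put $x=\sqrt t(\theta'-\vartheta)=\mathcal O(1)$, and let $\mathbb E'$ average over $\theta'$ only. Taylor's formula and Lemma 1(iii) give

$$Z_t^\alpha(\theta')=Z_t^\alpha+\sum_{1\le|\beta|\le2N}t^{-|\beta|/2}\Big\{Z_t^{\alpha+\beta}+\sqrt t\,\big(\kappa_*^{\alpha+\beta}-\partial^\beta\kappa_*^\alpha\big)\Big\}\frac{x^\beta}{\beta!}+\mathcal O(t^{-N}),$$

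with the right side evaluated at $\vartheta$. A symbol at $\theta'$ is therefore, up to $\mathcal O(t^{-N})$, a polynomial in $x$ whose coefficients are symbols at $\vartheta$. It suffices to expand the moments $m_\beta=\mathbb E'x^\beta$.

For $|\alpha|=1$, the last display reads

$$Z_t^{(1)}(\theta')=Z_t^{(1)}-Fx+t^{-1/2}R(x)+\mathcal O(t^{-N}),$$

where $R$ is a polynomial with symbol coefficients. Lemma 1(iv) gives $\mathbb E'[x^\beta Z_t^i(\theta')]=-\beta_im_{\beta-i}$. Thus

$$\sum_jF_{ij}m_{\beta+j}=Z_t^im_\beta+\beta_im_{\beta-i}+t^{-1/2}\,\mathbb E'[R_i(x)x^\beta]+\mathcal O(t^{-N}).\tag{6}$$

We claim that, for each $k$, every $m_\beta$ is a symbol plus $\mathcal O(t^{-k/2})$. This is trivial for $k=0$. If it holds for $k$, the term containing $R_i$ is a symbol plus $\mathcal O(t^{-(k+1)/2})$. Induction on $|\beta|$ in (6), starting from $m_0=1$, then proves it for $k+1$.

Taking $\beta=0$ in (6) gives (5). ∎

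Some calculations are needed on two scales. Let $\mathcal A_w$ denote either $\mathcal E_w$ or the class of sequences that are $\mathcal O(t^{-w})$ under all policies. Put $\delta=\theta-\bar\theta_t$ and $\bar u_t=u^*(\bar\theta_t)$. Both scales obey three rules.

**(A1)** $\mathcal A_w\mathcal A_{w'}\subset\mathcal A_{w+w'}$, $\langle\mathcal A_w\rangle\subset\mathcal A_w$ and $\delta\in\mathcal A_{1/2}$.

**(A2)** Let $f(\vartheta)$ be a smooth function of $\vartheta$, of $\bar\theta_t$, of finitely many derivatives of $\Lambda_t/t$ at $\vartheta$, and of finitely many $D_t$-measurable actions in $u^*(\theta)+\mathcal A_{1/2}$. Suppose that this function and its derivatives grow at most polynomially, uniformly in $(t,T,\gamma)$. Then $f(\bar\theta_t+r\delta)\in\mathcal A_0$ for $r\in[0,1]$. The same holds for its integral against a polynomial in $r$.

On the $\mathcal O$-scale this follows from Lemma 1(iii). For $\mathcal E_0$, expand about the point where both parameters equal $\theta$, the actions equal $u^*(\theta)$ and the derivatives equal $\kappa_*^\alpha(\theta)$. All increments lie in $\mathcal E_{1/2}$, because $\partial^\alpha\Lambda_t/t=\kappa_*^\alpha+t^{-1/2}Z_t^\alpha$. Their expansions are polynomial in $r$, with remainders uniform in $r$.

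**(A3)** For such $f$, we have $\langle f\rangle-f(\bar\theta_t)\in\mathcal A_1$.

This follows from $\langle\delta\rangle=0$, Taylor's formula with integral remainder, and (A1)–(A2).

### 5.2 Perturbed minimizers

Let $\mathcal Q_a$ be the class of random functions

$$u\mapsto c_t+t^{-a}\langle P_t(u,\cdot,Z_t(\cdot))\rangle,$$

where $c_t$ is $D_t$-measurable and $P$ is a symbol whose coefficients are also smooth in $u$, with uniform bounds.

An $\mathcal O$-estimate between functions of $u$ means that it holds, uniformly, when any $D_t$-measurable action is substituted for $u$. We write $Q\sim\mathcal C$ if, for every $N$, the function $Q$ is within $\mathcal O(t^{-N})$ of a member of the class $\mathcal C$ under settled policies.

**Lemma 3.** Let $v$ minimize $Q(u)=\langle\Delta(u,\cdot)\rangle+q(u)$ on $U$. Assume that $q$ is $D_t$-measurable, and that the suprema over $U$ of its first and second partial derivatives are $\mathcal O(1/t)$ under some class of policies.

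(i) Under those policies, $v-\bar u_t=\mathcal O(1/t)$. Outside a negligible event, $v$ lies in the relative interior of $U_0$, and $Q(u)-Q(v)\ge c|u-v|^2$ on $U$.

(ii) Suppose that $Q'=Q+\mathcal O(t^{-N})$ and $Q'(\sigma_t)\le\min_{U_t}Q'$. Then $\sigma_t-v=\mathcal O(t^{-N/2})$.

(iii) If $q\in\mathcal Q_1$, then $v-\bar u_t\in\mathcal E_1$. If also $v'$ minimizes $Q+q'$, where $q'\in\mathcal Q_a$ and $a\ge1$, then $v'-v\in\mathcal E_a$ and $Q(v')-Q(v)\in\mathcal E_{2a}$.

**Proof.** (i) Since $\langle\delta\rangle=0$, the function $Q$ differs from $\mathcal J(\cdot,\bar\theta_t)$ by a constant plus a function of $C^2$-norm $\mathcal O(1/t)$. Outside a negligible event, this norm is below any fixed small constant.

The conditions in Assumption 3 hold with uniform margins by compactness, so they survive such a perturbation. Uniqueness keeps $v$ near $\bar u_t$. The positive transverse derivatives keep it in $U_0$. Together with the positive Hessian, these facts give quadratic growth and the bound on $v-\bar u_t$.

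(ii) Let $\tilde v$ be a point of $U_t$ nearest to $v$. Then $Q(\sigma_t)\le Q(\tilde v)+\mathcal O(t^{-N})=Q(v)+\mathcal O(t^{-N})$. Apply (i).

(iii) For $D_t$-measurable $u,u'\in U_0$ that belong to $u^*(\theta)+\mathcal E_{1/2}$, Taylor's formula and (A1)–(A2) give

$$\nabla_uQ(u')-\nabla_uQ(u)=\tilde H\,(u'-u),\qquad\tilde H\in H(\theta)+\mathcal E_{1/2}.\tag{7}$$

Set $v_0=\bar u_t$ and $v_{j+1}=v_j-H(\bar\theta_t)^{-1}\nabla_uQ(v_j)$, projected on $U_0$. Within distance $\mathcal O(1/t)$ of $\bar u_t$, we have $\nabla_u^2Q=H(\bar\theta_t)+\mathcal O(1/t)$. Hence $v_j-v=\mathcal O(t^{-j-1})$, and each projection acts only on a negligible event.

By (A3), $\nabla_uQ(v_0)\in\mathcal E_1$. By (7) and induction, $v_j-v_0\in\mathcal E_1$ for every $j$. Closedness gives $v-\bar u_t\in\mathcal E_1$, and the same holds for $v'$.

Outside a negligible event, the first-order conditions and (7) give $\tilde H(v'-v)=-\nabla_uq'(v')\in\mathcal E_a$. Inverting $\tilde H$ by a truncated Neumann series shows that $v'-v\in\mathcal E_a$. Taylor's formula at $v$ gives the last claim. ∎

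### 5.3 An approximate solution of Bellman's equation

Let $\iota$ be a smooth, compactly supported function on symmetric matrices. Choose it so that $\iota(A)=A^{-1}$ near the convex hull of all the matrices $\mathcal F(u|\theta)$. Put $B_t=-\nabla^2\Lambda_t-tF$, and define

$$h_s(\theta,B)=\frac1{2s}\operatorname{tr}\big[W\,\iota(F+B/s)\big],\qquad \varphi_t=\sum_{s=t}^{T-1}\gamma^{s-t}h_s,\qquad \Psi_t=\langle\varphi_t(\cdot,B_t)\rangle .$$

The function $\varphi_t$ may be large when $T$ is large. Its derivatives in $B$ are not: uniformly in $T$, $\gamma$, $\theta$ and $B$,

$$\partial^\alpha\partial_B^j\varphi_t=O(t^{-j})\qquad(j\ge1).\tag{8}$$

Write $Q_t^\dagger(u)=\langle\Delta(u,\cdot)-\rho_t\mathcal H^*(u|\cdot)\rangle$.

**Lemma 4.**

(i) $Q_t^\Psi(\sigma_t^0)-\Psi_t\in\mathcal A_2$ on both scales. Also $\min_UQ_t^\Psi-\Psi_t=\mathcal O(t^{-2})$ under all policies.

(ii) Under all policies, $V_t^\circ-\Psi_t$ and $V_t^k-\Psi_t$ are $\mathcal O(1/t)$. The rules $\sigma^\circ$, $\sigma^\dagger$ and $\sigma^k$ are accurate.

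(iii) $Q^\Psi\sim Q^\dagger+\mathcal Q_{3/2}$.

**Proof.** The increment $B_{t+1}-B_t$ is $\xi=-\nabla^2\ell-F$, whose mean is $\mathcal F(u|\theta)-F(\theta)$. By the tower property,

$$Q_t^\Psi(u)-\Psi_t=\langle\Delta(u,\cdot)\rangle-\langle h_t(\cdot,B_t)\rangle+q(u),\tag{9}$$

where

$$q(u)=\gamma\big\langle\mathbb E_{y|u,\theta}[\varphi_{t+1}(\theta,B_t+\xi)-\varphi_{t+1}(\theta,B_t)]\big\rangle .$$

By (8), $q$ and its derivatives are $O(1/t)$. So Lemma 3(i) and (ii) apply to $Q^\Psi$ under all policies.

(i) We first find the posterior moments. Taylor's formula at $\bar\theta_t$ gives

$$\nabla\Lambda_t(\theta)/t\in a-A\delta+K[\delta,\delta]+\mathcal A_{3/2},$$

where $a$, $A$ and $K$ are $D_t$-measurable members of $\mathcal A_0$, and $A=-\nabla^2\Lambda_t(\bar\theta_t)/t$. By Lemma 1,

$$A=t^{-1}\sum_{s<t}\mathcal F(u_s|\theta)+\mathcal O(t^{-1/2}).$$

Thus $\iota(A)=A^{-1}$ outside a negligible event. Apply Lemma 1(iv) with $f=1$, then with $f=\delta_j\delta_k$, and then with $f=\delta_j$. This gives, in turn,

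$$a\in\mathcal A_1,\qquad\langle\delta_i\delta_j\delta_k\rangle\in\mathcal A_2,\qquad\langle\delta\delta^\top\rangle\in\iota(A)/t+\mathcal A_2.\tag{10}$$

The function $\Delta(\bar u_t,\cdot)$ and its gradient vanish at $\bar\theta_t$, and its Hessian there is $W(\bar\theta_t)$. Expanding it to third order and using (10) gives

$$\langle\Delta(\bar u_t,\cdot)\rangle\in\frac1{2t}\operatorname{tr}[W(\bar\theta_t)\iota(A)]+\mathcal A_2 .$$

By (A3), $\langle h_t(\cdot,B_t)\rangle$ has the same expansion. The first two terms of (9) therefore cancel at $u=\bar u_t$, up to $\mathcal A_2$.

For the third term, Taylor's formula in $\xi$ and (8) give $q(\bar u_t)\in t^{-1}\langle f\rangle+\mathcal A_2$, where

$$f(\vartheta)=\gamma t\,\partial_B\varphi_{t+1}(\vartheta,B_t(\vartheta))\big[\mathcal F(\bar u_t|\vartheta)-F(\vartheta)\big].$$

By (8), the function $t^j\partial_B^j\varphi_{t+1}(\vartheta,tX)$ has uniformly bounded derivatives in $(\vartheta,X)$ for each $j\ge1$. So (A2) applies to $f$, and also to $t^2$ times the Taylor remainder averaged over $y$. Since $f(\bar\theta_t)=0$, (A3) gives $\langle f\rangle\in\mathcal A_1$.

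We have shown that $Q_t^\Psi(\bar u_t)-\Psi_t\in\mathcal A_2$. Also $\nabla_uQ_t^\Psi(\bar u_t)\in\mathcal A_1$, by (A3) and (8). Moving the action within $U_0$ by a member of $\mathcal A_1$ thus changes $Q_t^\Psi$ by a member of $\mathcal A_2$. By Lemma 3, this covers $\sigma_t^0$ on both scales, and the minimizer of $Q_t^\Psi$ on the $\mathcal O$-scale.

(ii) Apply (2) with $f=\Psi$. For the rule $\sigma^0$, part (i) gives $V_t^0-\Psi_t=\mathcal O(1/t)$. For the rule $\sigma^\circ$, it gives $V_t^\circ-\Psi_t\ge-\mathcal O(1/t)$. Identity (2) also gives $V^{k+1}\le V^k$. Hence $V^\circ\le V^k\le V^0$, which proves the first claim.

Consequently $Q^\circ$ and $Q^k$ equal $Q^\Psi+\mathcal O(1/t)$ under all policies. By Lemma 3(ii), $\sigma^\circ$ and $\sigma^{k+1}$ are accurate. By Lemma 3(i), so are $\sigma^0$ and $\sigma^\dagger$.

(iii) Under settled policies, the entries of $B_t$ are $-\sqrt t\,Z_t^\alpha$ with $|\alpha|=2$, and these are $\mathcal O(t^{1/2})$. Expand both terms of $q$ about $B=0$ to order $2N$. By (8), the remainder is $\mathcal O(t^{-N})$.

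The term of order $j$ involves $(B_t+\xi)^{\otimes j}-B_t^{\otimes j}$, which has degree at most $j-1$ in $B_t$. It therefore belongs to $\mathcal Q_{(j+1)/2}$. The term with $j=1$ is $-\rho_t\langle\mathcal H^*(u|\cdot)\rangle$ plus a term independent of $u$. ∎

### 5.4 Evaluating a rule

Call a rule *regular* if it is accurate and $\sigma_t-\bar u_t\in\mathcal E_1$. By (5), every regular rule satisfies

$$\sigma_t-u^*(\theta)\in t^{-1}GF^{-1}S_t^{(1)}+\mathcal E_1.\tag{11}$$

Summing a residual over future rounds loses one power of $t$. The next lemma shows that the part of the sum which depends on the current action loses only half a power.

**Lemma 5.** Let $\sigma$ be regular, and suppose that $Q_t^f(\sigma_t)-f_t\in\mathcal E_w$ with $w>1$. Then $Q^\sigma-Q^f\sim\mathcal Q_{w-1/2}$.

**Proof.** Say that a polynomial $\psi_t(\theta,S)$ has *weight* $v$ if it is $t^{-v}$ times a symbol in $Z=S/\sqrt t$. Equivalently, its coefficients of degree $j$, and their derivatives, are $O(t^{-v-j/2})$. Each derivative in $S$ raises the weight by $1/2$.

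We have $S_{t+1}=S_t+\chi$, where $\chi^\alpha=\partial^\alpha\ell-\kappa_*^\alpha$. All moments of $\chi$ are smooth in $(u,\theta)$. At $u=\sigma_t$, (11) gives

$$\mathbb E_{y|u,\theta}\,\chi^\alpha\in t^{-1}E^\alpha S_t^{(1)}+\mathcal E_1,\qquad \mathbb E_{y|u,\theta}\,\chi^\alpha\chi^\beta\in\Gamma^{\alpha\beta}+\mathcal E_{1/2}.$$

Here $E^\alpha=(\nabla_u\kappa^\alpha)^\top GF^{-1}$ and $\Gamma^{\alpha\beta}$ are smooth in $\theta$. Because the score has mean zero at every action, $E^\alpha=0$ when $|\alpha|=1$.

Define

$$(\mathcal N\psi)_t=\gamma\Big\{\frac1t\sum_\alpha(E^\alpha S^{(1)})\frac{\partial}{\partial S^\alpha}+\frac12\sum_{\alpha,\beta}\Gamma^{\alpha\beta}\frac{\partial^2}{\partial S^\alpha\partial S^\beta}\Big\}\psi_{t+1}.$$

If $\psi$ has weight $v$, its finite Taylor expansion in $\chi$ gives

$$\gamma\,\mathbb E^\sigma[\psi_{t+1}(\theta,S_{t+1})\mid\theta,D_t]\in\big(\gamma\psi_{t+1}+(\mathcal N\psi)_t\big)(\theta,S_t)+\mathcal E_{v+3/2}.\tag{12}$$

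The operator $\mathcal N$ raises the weight by one. Define the *height* of a monomial by counting $S^\alpha$ once if $|\alpha|=1$ and twice otherwise. Both parts of $\mathcal N$ strictly lower the height.

Let $(\mathcal IR)_t=\sum_{s=t}^{T-1}\gamma^{s-t}R_s$, summed coefficientwise. This operator does not raise the height. Since $w>1$, it maps weight $w$ to weight $w-1$, uniformly in $T$ and $\gamma$. For $R$ of weight $w$, the sum

$$\psi=\sum_{j\ge0}(\mathcal I\mathcal N)^j\mathcal IR$$

is therefore finite and has weight $w-1$. It satisfies $\psi_T=0$ and $\psi_t=R_t+\gamma\psi_{t+1}+(\mathcal N\psi)_t$. By (12),

$$R_t+\gamma\,\mathbb E^\sigma[\psi_{t+1}\mid\theta,D_t]-\psi_t\in\mathcal E_{w+1/2}.\tag{13}$$

Fix $N$. Approximate $Q_t^f(\sigma_t)-f_t$ within $\mathcal O(t^{-N-1})$ by a polynomial $R$ of weight $w$, and construct $\psi$. Then repeat this with the residual (13). After finitely many repetitions the residual is $\mathcal O(t^{-N-1})$.

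Let $\psi$ now denote the sum of the polynomials constructed. It has weight $w-1$. Telescoping in (2) gives

$$V_t^\sigma-f_t=\langle\psi_t(\cdot,S_t)\rangle+\mathcal O(t^{-N})$$

under settled policies. Apply this in round $t+1$, after an arbitrary action in round $t$:

$$Q_t^\sigma(u)-Q_t^f(u)=\gamma\big\langle\mathbb E_{y|u,\theta}\,\psi_{t+1}(\theta,S_t+\chi)\big\rangle+\mathcal O(t^{-N}).$$

The term $\psi_{t+1}(\theta,S_t)$ does not depend on $u$. Every other Taylor term contains a derivative in $S$, and so has weight at least $w-1/2$. ∎

### Proof of Theorems 1 and 2

Accuracy was proved in Lemma 4(ii). Put $a_k=(2^k+1)/2$, so that $a_0=1$ and $a_{k+1}=2a_k-1/2$. Set $Q_t^{-1}(u)=\langle\Delta(u,\cdot)\rangle$.

*Step 1: the iterates.* We show by induction that $\sigma^k$ is regular and

$$Q^k-Q^{k-1}\sim\mathcal Q_{a_k}.\tag{14}$$

The rule $\sigma^0$ is regular by Lemma 3. Lemmas 4(i) and 5 give $Q^0-Q^\Psi\sim\mathcal Q_{3/2}$. With Lemma 4(iii), this yields

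$$Q^0\sim Q^\dagger+\mathcal Q_{3/2},\tag{15}$$

which implies (14) for $k=0$.

Suppose the claim holds up to $k$. For every $N$, the functions $Q^{k-1}$ and $Q^k$ have approximations of the form in Lemma 3(iii) that differ by a member of $\mathcal Q_{a_k}$. By Lemma 3(ii), $\sigma_t^k$ and $\sigma_t^{k+1}$ are within $\mathcal O(t^{-N/2})$ of their respective minimizers. Since $N$ is arbitrary, $\sigma^{k+1}$ is regular and

$$Q_t^k(\sigma_t^{k+1})-V_t^k=Q_t^k(\sigma_t^{k+1})-Q_t^k(\sigma_t^k)\in\mathcal E_{2a_k}.\tag{16}$$

Lemma 5 with $f=V^k$ now gives (14) for $k+1$.

*Step 2: comparison with the optimum.* The same approximations show that $Q_t^k(\sigma_t^\circ)\ge Q_t^k(\sigma_t^{k+1})-\mathcal O(t^{-N})$ for every $N$. By (16),

$$V_t^k-Q_t^k(\sigma_t^\circ)\le\mathcal O(t^{-2a_k}).$$

Since $\sigma^\circ$ is accurate, we may sum this bound in (2):

$$0\le V_t^k-V_t^\circ\le\mathcal O(t^{1-2a_k})=\mathcal O(t^{-2^k}).$$

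Hence $Q^\circ=Q^j+\mathcal O(t^{-2^j})$ for every $j$. Together with (14) and (15), this gives

$$Q^\circ-Q^{k-1}\sim\mathcal Q_{a_k},\qquad Q^\circ\sim Q^\dagger+\mathcal Q_{3/2}.\tag{17}$$

Lemma 3 yields $\sigma^\circ-\sigma^k\in\mathcal E_{a_k}$ and $\sigma^\circ-\sigma^\dagger\in\mathcal E_{3/2}$. This proves Theorem 2(i) and the first claim of Theorem 1(i).

Moreover, $\sigma^\circ\in\mathcal E_0$ and $\sigma_t^\circ=\langle\sigma_t^\circ\rangle$. Lemma 2 with $\vartheta=\bar\theta_t$ proves Theorem 2(ii).

*Step 3: the cost of a deviation.* Take an approximation of $Q^\circ$ from (17), of high order $N$. Its minimizer is within $\mathcal O(t^{-N/2})$ of $\sigma_t^\circ$. On the segment from that minimizer to $v_t$, its Hessian is $H(\theta)+\mathcal O(t^{-1/2})$. Taylor's formula gives Theorem 1(iii).

Taking $v_t=\sigma_t^\dagger$ gives $Q_t^\circ(\sigma_t^\dagger)-V_t^\circ=\mathcal O(t^{-3})$. Summing in (2) completes Theorem 1(i).

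*Step 4: the explicit expansion.* Under settled policies, (10) gives $\langle\delta\delta^\top\rangle=F^{-1}/t+\mathcal O(t^{-3/2})$. The first-order conditions for $\sigma^0$ and $\sigma^\dagger$ then give

$$\sigma_t^0-\bar u_t=-\frac1{2t}H^{-1}\sum_{i,j}(F^{-1})_{ij}\partial_i\partial_j\nabla_u\mathcal J+\mathcal O(t^{-3/2}),$$

$$\sigma_t^\dagger-\sigma_t^0=\rho_tH^{-1}g+\mathcal O(t^{-3/2}).$$

It remains to compare $\bar\theta_t$ with $\hat\theta_t$. Put $\zeta=\frac12\sum_{i,j}(F^{-1})_{ij}\mathbb E_{y|u^*,\theta}[\partial_i\partial_j\nabla\ell]$. Expanding $\langle\nabla\Lambda_t\rangle=0$ about $\bar\theta_t$ gives

$$\nabla\Lambda_t(\bar\theta_t)=-\zeta+\mathcal O(t^{-1/2}).$$

The gradient of the log-likelihood at $\bar\theta_t$ is thus $-\zeta-\nabla\log\pi(\theta)+\mathcal O(t^{-1/2})$. It vanishes at $\hat\theta_t$, which is interior outside a negligible event by Assumption 4. Between these two points, the Hessian of the log-likelihood is $-tF+\mathcal O(t^{1/2})$. Therefore

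$$\bar\theta_t-\hat\theta_t=t^{-1}F^{-1}(\nabla\log\pi+\zeta)+\mathcal O(t^{-3/2}).$$

Finally, $\bar u_t-u^*(\hat\theta_t)=G(\bar\theta_t-\hat\theta_t)+\mathcal O(t^{-3/2})$. Adding these expansions proves Theorem 1(ii). ∎

### Proof of Corollary 2

Let $R_T$ be the optimal regret. By dynamic programming and Lemma 4(ii), for $1\le n\le T$,

$$R_T=\inf\ \mathbb E\Big[\sum_{s<n}\Delta(u_s,\theta)+\Psi_n\Big]+O(1/n),$$

where the infimum is over policies for the first $n$ rounds. Under all policies $\mathbb E|B_n|\le Cn$, so

$$\mathbb E\,h_s(\theta,B_n)=L/s+O(n/s^2).$$

Replacing $T$ by $T'>T$ therefore changes the infimum by $L\log(T'/T)+O(n/T)$. With $n=\lceil\sqrt T\rceil$, this shows that $R_T-L\log T$ converges at rate $O(T^{-1/2})$.

With $n=1$, the same estimates give $\mathbb EV_1^\circ=L\log T+O(1)$ for any first action. Theorem 3 with $n=1$ gives the last claim. ∎

## 6. Quadratic examples

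The following examples are computed in closed form.

**Probing and rationality.** Let $J^F=\frac12\theta y^2-uy$ and $J^L=\frac12(y-1)^2$. Take an interval $\Theta\subset(0,\infty)$, and an interval $U$ that contains $\Theta$ in its interior. The response is normal with mean $u/\theta$ and variance $1/(\lambda\theta)$. Assumptions 1–3 hold, with

$$u^*(\theta)=\theta,\qquad H=W=\theta^{-2},\qquad\mathcal F(u|\theta)=\frac{\lambda u^2}{\theta^3}+\frac1{2\theta^2}.$$

For $\gamma=1$, the probing term in (4) is, up to $O(t^{-2})$,

$$\Big(\frac1t-\frac1T\Big)\frac{4\lambda\theta^2}{(1+2\lambda\theta)^2}.$$

To this order, the optimal leader offers a stronger incentive than the passive leader. The coefficient is largest at $\lambda=1/(2\theta)$, and it tends to zero both as $\lambda\to0$ and as $\lambda\to\infty$. In this game, probing is strongest against a follower of intermediate rationality.

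**A standard criterion can probe in the wrong direction.** Give the follower a second coordinate $y_2$, with additional cost $\frac12\theta_2y_2^2-(r-u)y_2$. Here $\theta_2>0$ is unknown and $r$ is known. The leader's cost is unchanged, and so is the optimal probing term. For the A-criterion of [4], however,

$$\nabla_u\operatorname{tr}\mathcal F\,\big|_{u=u^*}=\frac{2\lambda}{\theta^2}-\frac{2\lambda(r-\theta)}{\theta_2^3}.$$

This is negative on the whole parameter set when $r$ is large. By Theorem 3, rule (a) with this criterion and any weight $\mu/t$, $\mu>0$, then has a larger leading excess cost than the passive rule. It gives up information about $\theta$ to learn a parameter that does not affect the equilibrium.

## 7. Conclusion

For smooth, identifiable Stackelberg games with a nondegenerate equilibrium, we have derived a Fisher information bonus from Bellman's equation. Its criterion weights information by its effect on the equilibrium cost, and its undiscounted weight is $1/t-1/T$. Policy iteration gives all higher corrections, uniformly in the horizon.

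The proofs do not cover priors that stay positive at the boundary, equilibria whose active constraints change with $\theta$, or actions with singular Fisher information. The constants in the error terms are not explicit, so the results do not determine the optimal actions in the first few rounds.
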